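# On False Convergence of the Affine-Scaling Algorithm with Small Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tseng and Luo proved that the affine-scaling algorithm with stepsize ratio $\beta$ has a limit satisfying $O(\beta)$-complementary slackness. They also proved that $\beta=1/(6mC)$ ensures optimality for network flow problems with integer data, where $m$ is the number of constraints and $C$ is the $L_1$-norm of the cost vector. Later convergence theorems allow constant stepsizes. We show that small stepsizes are nevertheless necessary if the guarantee is to cover every boundary point that the iterates approach very closely.

Let the steps be normalized in the $L_q$-norm. For $q>1$ and every $\beta\le 1/2$, we construct network flow problems with $C=2$, and with size and integer data polynomially bounded in $m$ and $1/\beta$. Started at the analytic centre, the algorithm passes within $O(m)\exp(-\Omega(\beta m^{1-1/q}))$ of a boundary point that retains half of the initial optimality gap. Conversely, on every network flow problem with integer data, a ratio $\beta\le 1/(6(m+1)^{1-1/q})$ keeps all coordinates inverse-polynomially large until the cost is nearly optimal. The critical ratio is thus determined to within a logarithmic factor, and it does not depend on the costs. For $q=\infty$, we also show that the $O(\beta)$ slackness estimate is sharp, up to a constant factor, at closely approached boundary points.

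KEY WORDS: Linear program, affine-scaling, network flow, false convergence, $\epsilon$-complementary slackness.

## 1. Introduction

The affine-scaling algorithm of Dikin [Dik67] was long known to converge only under non-degeneracy assumptions. Tseng and Luo [TsL89] removed these assumptions at the price of a small stepsize. By averaging the dual estimates, they showed that the limit satisfies $\frac{\beta}{1-\beta}M$-complementary slackness, where $M$ bounds the reduced costs. For network flow problems with integer data they deduced exact optimality when $\beta\le 1/(6mC)$.

As statements about the limit, such estimates were soon overtaken. Tsuchiya [Tsu91] proved optimality for a constant ratio in the $L_2$-norm. Tsuchiya and Muramatsu [TsM95] did so for steps going a fixed fraction, at most $2/3$, of the way to the boundary. The published counterexamples for finite linear programs concern longer steps. The dual estimates can fail to converge above $2/3$ [HaV93], and the primal limit can be non-optimal at $0.999$ [Mas97] and above about $0.91$ [TeT99].

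A computation, however, never sees the limit. It sees some coordinates become tiny and the cost cease to improve, and the second event has been used as a stopping test [ARVK89]. The argument of Tseng and Luo covers this situation too. Read at a finite iteration, it shows that *every* closely approached boundary point satisfies approximate complementary slackness (Theorem 1). We ask how far this stronger conclusion can be improved. Networks with small integer data are the natural test case, since distinct vertex costs then differ by at least one.

We obtain the following answers for the stepsize rule of [TsL89], in which the relative change of the iterate has $L_q$-norm $\beta$.

(i) On networks with $n$ arcs and integer data, let $\beta\le 1/(6(m+1)^{1-1/q})$. Then, while the optimality gap is at least $1/2$, the reciprocals of all coordinates are bounded by a polynomial in $n$, $C$ and the initial reciprocals (Theorem 2). The factor $C$ disappears from the stepsize.

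(ii) For $q>1$ and $\beta\le1/2$, this conclusion fails once $\beta$ is of larger order than $(\log m)/m^{1-1/q}$. It fails with $C=2$, with polynomially bounded data, and from the analytic centre (Theorem 3 and Corollary 2). For $q=\infty$ and fixed $\beta$, the iterates come within $\exp(-\Omega(m))$ of a boundary point that is at most halfway to the optimal cost.

(iii) For $q=\infty$ and $\beta\le 1/2$, such a point can violate complementary slackness by a constant multiple of $\beta M$ (Theorem 4).

The closest earlier examples are of two kinds. Megiddo and Shub [MeS89] showed that trajectories can follow edge paths past non-optimal vertices when the starting point is pushed to the boundary. In our example all initial coordinates are at least one, and the algorithm itself produces the exponential closeness. Vanderbei [Van95] gave a semi-infinite program on which every positive stepsize leads, from suitable starting points, to a non-optimal boundary point, although the continuous trajectories reach the optimum. Muramatsu [Mur98] gave a semidefinite example of non-optimal convergence. The idea that discrete steps cause a drift toward the boundary comes from these works. What is new here, to our knowledge, is a mechanism that sustains the drift on a finite totally unimodular problem with small data, together with a nearly matching bound on the stepsize that prevents it.

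## 2. Algorithm Description

We consider the problem

$$\text{minimize } c^\top x\quad\text{subject to } Ax=b,\ x\ge0, \tag{P}$$

where $A$ is $m\times n$. We write $c^*$ for the optimal cost and $C=\|c\|_1$. A *boundary point* is a feasible point with a zero coordinate.

**Assumption A.** $A$ has rank $m$, $c^*$ is finite, $c$ is not in the range of $A^\top$, and a feasible $x^0>0$ is given.

For $x>0$, let $X=\operatorname{diag}(x)$ and $\Pi_x=I-A^\top(AX^2A^\top)^{-1}AX^2$. The dual estimate and the reduced costs at $x^k$ are

$$p^k=(A(X^k)^2A^\top)^{-1}A(X^k)^2c,\qquad r^k=c-A^\top p^k=\Pi_{x^k}c .$$

Fix $q\in[1,\infty]$ and $\beta\in(0,1)$. The algorithm (2.1)–(2.3) of [TsL89] is

$$\alpha_k=\frac{\beta}{\|X^kr^k\|_q},\qquad u^k=\alpha_kX^kr^k,\qquad x_j^{k+1}=x_j^k(1-u_j^k). \tag{2.1}$$

The iterates are positive and feasible, and

$$c^\top x^k-c^\top x^{k+1}=\alpha_k\|X^kr^k\|_2^2 . \tag{2.2}$$

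We regard $\alpha_k$ as the duration of iteration $k$ and put $t_k=\sum_{l<k}\alpha_l$. Following [TsL89], we work with the reciprocals $s_j^k=1/x_j^k$. They obey

$$s_j^{k+1}=s_j^k+\frac{\alpha_kr_j^k}{1-u_j^k}=F(s_j^k,\alpha_kr_j^k),\qquad F(s,a)=\frac{s^2}{s-a}=s+a+\frac{a^2}{s-a}. \tag{2.3}$$

We use the following known consequence of the Cauchy–Binet formula (see [VaL88] and [TsL89, Section 6]). For every $n$-vector $w$,

$$(AX^2A^\top)^{-1}AX^2w=\sum_T\lambda_T\,(A_T^\top)^{-1}w_T . \tag{2.4}$$

Here $T$ ranges over the bases of $A$, and the weights $\lambda_T$ sum to one and are proportional to $\det(A_T)^2\prod_{j\in T}x_j^2$. In particular $\|r^k\|_\infty\le M$ for some $M$ depending only on $A$ and $c$.

We call (P) a *network flow problem* if $A$ is the incidence matrix, with one row deleted, of a connected directed graph on $m+1$ nodes. Parallel arcs are allowed. The bases are then the spanning trees. For $j\notin T$, we denote by $z(T,j)$ the signed incidence vector of the cycle in $T\cup\{j\}$, oriented along $j$.

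Section 3 gives the finite form of the argument of Tseng and Luo, and Section 4 improves their stepsize for networks. Section 5 constructs the example and Section 6 analyzes its iterates. Section 7 derives the lower bounds, and Section 8 discusses extensions.

## 3. Near Optimality Close to the Boundary

A feasible $x$ and an $m$-vector $p$ satisfy *$\epsilon$-complementary slackness* ($\epsilon$-CS) if $c_j-A_j^\top p\ge-\epsilon$ for all $j$, and $c_j-A_j^\top p\le\epsilon$ whenever $x_j>0$. The next theorem uses the proof of [TsL89, Theorem 3] without passing to the limit. It is the benchmark for our lower bounds.

**Theorem 1.** Let $\bar x$ be a boundary point. Let $\xi$ be the smallest number among the coordinates of $x^0$ and the positive coordinates of $\bar x$. If $\|x^k-\bar x\|_\infty\le\theta\le\xi/2$, then $\bar x$ and $\pi=\sum_{l<k}\alpha_lp^l/t_k$ satisfy $\epsilon$-CS with

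$$\epsilon=\frac{M}{1-\beta}\Big(\beta+\frac{4\theta}{\xi}\Big).$$

**Proof:** Summing (2.3) and using $|u_j^l|\le\beta$ gives

$$\Big|c_j-A_j^\top\pi-\frac{s_j^k-s_j^0}{t_k}\Big|\le\frac{\beta M}{1-\beta}\quad\text{for all } j .$$

For a coordinate with $\bar x_j=0$, (2.3) also gives $t_kM/(1-\beta)\ge s_j^k-s_j^0\ge1/(2\theta)$. Finally, $s_j^k-s_j^0\ge-1/\xi$ for all $j$, and $s_j^k-s_j^0\le2/\xi$ when $\bar x_j>0$. The claim follows by combining these bounds. Q.E.D.

## 4. A Stepsize for Networks That Does Not Depend on the Costs

We need three properties of networks. Part (b) below makes explicit an estimate from the proof of [TsL89, Theorem 2].

**Lemma 1.** For a network flow problem the following hold.

(a) $\|\Pi_xw\|_\infty\le(m+1)^{1-1/q}\|w\|_q$ for all $x>0$, all $w$ and all $q$. In particular we may take $M=C$.

(b) If $\epsilon_0>0$ and $c/\epsilon_0$ is integer, then $\epsilon_0\|x^{k+1}-x^k\|_\infty\le c^\top x^k-c^\top x^{k+1}$.

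(c) If $b$ is integer, then $\|s^k-\Pi_{x^k}s^k\|_\infty\le m(n+1)^2$.

**Proof:** We omit the superscript $k$. By (2.4),

$$(\Pi_xw)_j=\sum_{T\not\ni j}\lambda_T\,w^\top z(T,j).$$

A cycle has at most $m+1$ arcs, so Hölder's inequality gives (a).

For (b), note that $\lambda_Tx_j^2$ depends only on the subgraph $H=T\cup\{j\}$. Call this number $\lambda_H$, and let $z^H$ be either orientation of the unique cycle of $H$. Since $z(T,j)=z_j^Hz^H$,

$$X^2r=\sum_H\lambda_H(c^\top z^H)z^H .$$

Hence $\epsilon_0\|X^2r\|_\infty\le\sum_H\lambda_H\epsilon_0|c^\top z^H|\le\sum_H\lambda_H(c^\top z^H)^2=c^\top X^2r$. Multiplying by $\alpha_k$ gives (b).

For (c), write $x$ as a convex combination of at most $n+1$ vertices plus a non-negative vector. One of these vertices satisfies $\hat x\le(n+1)x$. It is integer and has at most $m$ nonzero coordinates, so $\|X^{-2}\hat x\|_1\le m(n+1)^2$. Since $AX^2s=b=A\hat x$, we have $(I-\Pi_x)s=(I-\Pi_x)X^{-2}\hat x$. By (2.4) and total unimodularity, all entries of $I-\Pi_x$ lie in $[-1,1]$. Q.E.D.

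To improve on Theorem 1, we bound the error made in (2.3) in terms of the error already accumulated, rather than in terms of $M$. Put

$$D=m(n+1)^2+(m+1)(1+\|s^0\|_1),\qquad \Gamma=4(m+1)^2C^2D^2 .$$

**Theorem 2.** Let (P) be a network flow problem with integer $b$ and $c$, and let $\beta\le1/(6(m+1)^{1-1/q})$. Then, for every $k$,

$$\min_jx_j^k\ \ge\ \min\Big\{\frac1{2\Gamma},\ \frac{c^\top x^k-c^*}{4nC}\Big\}.$$

**Proof:** Let $\chi=(m+1)^{1-1/q}$. Starting from $\zeta_0=1/C$ and $d^0=s^0-\zeta_0c$, define

$$\phi_k=\min\{\alpha_k/\zeta_k,\ \beta\},\qquad \zeta_{k+1}=\zeta_k+\frac{\alpha_k}{1-\phi_k},$$

$$d^{k+1}=d^k+s^{k+1}-s^k-(\zeta_{k+1}-\zeta_k)r^k .$$

By induction, $s^k-\zeta_kc-d^k$ is in the range of $A^\top$, on which $\Pi_{x^k}$ vanishes. Lemma 1(a) and (c) therefore give

$$\|s^k-\zeta_kr^k\|_\infty\le D_k:=m(n+1)^2+\chi\|d^k\|_q, \tag{4.1}$$

and $D_0\le D$.

Fix $k$ and $j$, and omit these indices. By (2.3),

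$$d_j^{k+1}-d_j^k=\frac{u}{1-u}\cdot\frac{s(u-\phi)}{1-\phi}.$$

We claim that $|s(u-\phi)|\le2\phi D_k$. Put $\psi=\alpha/\zeta$, so that $s(1-u/\psi)=s-\zeta r$. If $\phi=\psi$, the claim follows from (4.1). Otherwise $\phi=\beta<\psi$. Considering $u\ge0$ and $u<0$ separately, we find $0\le1-u/\beta\le2(1-u/\psi)$, and the claim again follows from (4.1).

Let $\eta=\phi/(1-\phi)\le1$. Since $\|u^k\|_q=\beta$ and $2\beta\chi/(1-\beta)\le2/5$, we obtain

$$D_{k+1}\le(1+\tfrac25\eta)D_k,\qquad \zeta_{k+1}\ge(1+\eta)\zeta_k .$$

As $(1+\frac25\eta)^2\le1+\eta$, the ratio $D_k^2/\zeta_k$ never increases. Thus

$$\|s^k-\zeta_kr^k\|_\infty\le D\sqrt{C\zeta_k}. \tag{4.2}$$

Now let $G=c^\top x^k-c^*>0$, and let $x^*$ be an optimal solution nearest to $x^k$ in the $L_1$-norm. Decompose $x^*-x^k$ conformally into cycle flows [Roc84]. Each cycle has negative cost, for otherwise deleting it would give a nearer optimal solution. Each cycle thus has cost at most $-1$ and length at most $m+1$, so $\|x^*-x^k\|_1\le(m+1)G$.

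If $C\zeta_k\ge\Gamma$, then (4.2) gives $\|r^k-s^k/\zeta_k\|_\infty\le1/(2(m+1))$. Hence

$$G=(r^k)^\top(x^k-x^*)\le\frac{(s^k)^\top(x^k-x^*)}{\zeta_k}+\frac G2\le\frac n{\zeta_k}+\frac G2 .$$

In every case, then, $C\zeta_k\le B:=\max\{\Gamma,2nC/G\}$. By (4.2) and $\|r^k\|_\infty\le C$, we conclude that $\|s^k\|_\infty\le B+D\sqrt B\le2B$. Q.E.D.

**Corollary 1.** Under the hypotheses of Theorem 2, let $\theta<1/(2\Gamma)$. If

$$\min_jx_j^k\le\theta\qquad\text{or}\qquad c^\top x^k-c^\top x^{k+1}\le\frac{\beta\theta}{n(m+1)},$$

then $c^\top x^k-c^*\le4nC\theta$. Moreover, any boundary point of integer cost within $L_\infty$-distance $\theta$ of an iterate is optimal.

**Proof:** Some cycle has nonzero integer cost, so $\|r^k\|_\infty\ge1/(m+1)$. By (2.2), the decrease in cost is at least

$$\|u^k\|_\infty\|X^kr^k\|_\infty\ge\frac{\beta\min_jx_j^k}{n(m+1)}.$$

Thus the second condition implies the first, and Theorem 2 applies. The boundary point in the last assertion has an integer optimality gap of at most $(4n+1)C\theta<1$. Q.E.D.

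## 5. A Network with Alternating Reduced Costs

The construction exploits the positive term $a^2/(s-a)$ in (2.3). We call the reciprocal of the flow on an arc its *timer*. Near a vertex, an arc with negative reduced cost acquires substantial flow only when its timer has run down. If the reduced cost of an arc keeps alternating in sign, the terms $a$ cancel and the positive terms accumulate.

We arrange that the arcs of two chains acquire flow one at a time, and that every second such event reverses the reduced costs of all arcs still waiting. The waiting timers grow, which delays the next reversal, which makes them grow more.

Fix $q\in(1,\infty]$, $\beta\in(0,1/2]$ and an even integer $K\ge4$. Define

$$\nu=4K+5,\qquad \sigma=\beta(2\nu)^{-1/q},\qquad \kappa=\frac{\sigma}{5000},\qquad \gamma=\Big(\frac\kappa\beta\Big)^2,\qquad \mu=\gamma^3,$$

$$\delta=\kappa^2\mu,\qquad \omega=\frac\nu\mu,\qquad \epsilon_0=\frac1{\lceil12/(\kappa\mu)\rceil},$$

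$$U=\Big\lceil\frac{180\nu K}{\epsilon_0\delta}\Big\rceil,\qquad N=\big\lceil\max\{4U^2,(2\omega)^{q/(q-1)}\}\big\rceil,$$

where $q/(q-1)=1$ if $q=\infty$. The number $\kappa$ will be the growth rate of the timers, $\mu$ a lower bound on waiting timers, and $\delta$ a bound on errors. Note that

$$\gamma\le5000^{-2},\qquad \delta\le10^{-8}\mu,\qquad U\ge\max\{100\omega,\,10K,\,1/\delta\}.$$

For fixed $q$, both $U$ and $N$ are polynomially bounded in $K$ and $1/\beta$.

**The core network.** The nodes are $O$, $Z$, $v_{-1},v_0,\dots,v_K$ and $g_1,\dots,g_K$. Write $[v,v']_i$ for the arc $(v,v')$ if $i$ is odd, and for $(v',v)$ if $i$ is even. There are $\nu$ arcs:

- two *feeders* $(O,v_{-1})$ and $(v_0,O)$, each of cost $-1$;
- *chain arcs* $e_{2i-1}=[v_{i-2},g_i]_i$ and $e_{2i}=[g_i,v_i]_i$ for $1\le i\le K$, of cost $0$;
- *ties* $f_{2i-1}=[O,g_i]_i$ for $1\le i\le K$, and $f_{2i+2}=[Z,v_i]_i$ for $0\le i\le K$, of cost $0$;
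- two *test arcs* $(O,Z)$ and $(Z,O)$, each of cost $-\epsilon_1$, where $\epsilon_1$ is either $0$ or $\epsilon_0$.

The nodes of odd index form a chain directed away from $O$, and those of even index form a chain directed toward $O$. We have $C\le3$.

For $1\le j\le2K+1$, let $T_j$ consist of the feeders, the arcs $e_l$ with $l<j$, and the ties $f_l$ with $l\ge j$. The set $T_1$ is a spanning tree, and $T_{j+1}$ arises from $T_j$ by exchanging $f_j$ for $e_j$. The corresponding cycles $Q_j=z(T_j,e_j)$ are as follows.

- $Q_{2i-1}$ is $+1$ on the feeder and chain arcs between $O$ and $g_i$, and is $-1$ on $f_{2i-1}$.
- $Q_{2i}$ is $+1$ on both feeders and on $e_1,\dots,e_{2i}$, and is $-1$ on $f_{2i}$ and $f_{2i+2}$.

Thus each $T_j$ is a spanning tree. The number $R_j=-c^\top Q_j$ equals $1$ for odd $j$ and $2$ for even $j$.

Let the flow $V_1$ be $16U$ on $f_4,f_6,\dots,f_{2K+2}$, be $8U$ on the other arcs of $T_1$, and vanish elsewhere. Put $V_{j+1}=V_j+8UQ_j$. Then $V_j$ vanishes off $T_j$, and its values on $T_j$ lie between $8U$ and $8U(2K+1)$. Writing $x(e)$ for the flow on $e$, every core flow with the same supplies as $V_1$ satisfies

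$$x=V_j+\sum_{e\notin T_j}x(e)\,z(T_j,e). \tag{5.1}$$

**Reduced costs of the trees.** Let $\rho_j(e)=c^\top z(T_j,e)$ for $e\notin T_j$, and $\rho_j(e)=0$ for $e\in T_j$. Suppose $j\in\{2i-1,2i\}$. Then $\rho_j(v,v')$ is the cost of $(v,v')$, plus the potential of $v'$, minus the potential of $v$, where the potential is

- $0$ at $O$ and at each $g_l$ whose tie is in $T_j$;
- $(-1)^i$ at $Z$ and at each $v_l$ with $l\ge i-1$;
- $(-1)^{l+1}$ at every other node $g_l$ or $v_l$.

Give $e_{2l-1}$ the *sign* $(-1)^l$ and $e_{2l}$ the sign $(-1)^{l+1}$. Give $(O,Z)$ the sign $+1$ and $(Z,O)$ the sign $-1$. The potentials yield the following table.

| Arc outside $T_j$ | $\rho_j$ |
|---|---|
| $e_j$ | $-R_j$ |
| $e_l$ with $l>j$ | $(-1)^i\cdot\text{sign}$ |
| test arc | $(-1)^i\cdot\text{sign}-\epsilon_1$ |
| $f_l$ with $l$ odd | $1$ |
| $f_{2l}$ | $2$ if $i-l$ is odd, $0$ if $i-l$ is even |

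In particular $\rho_j(f_{j-1})\ge1$ for $j\ge2$. We call the arcs in the second and third rows *waiting*. A waiting arc is *falling* if $(-1)^i\cdot\text{sign}=-1$, and *rising* otherwise. The two classes change roles whenever $i$ increases by one. Note that $e_{j+1}$ is always falling with respect to $T_j$.

**The starting point and the full network.** On the arcs outside $T_1$, let $x^0(e)=1$ if the sign is $+1$, and $x^0(e)=3$ if it is $-1$. Extend $x^0$ to $T_1$ by (5.1). This gives a positive integer flow.

We make $x^0$ the analytic centre by adding many copies of distant constraints, a device used for central paths in [DNPT06]. For each core arc $e=(v,v')$, add a node $w_e$ and redirect $e$ so that it runs from $v$ to $w_e$. We still call it a core arc. Add $N$ parallel *slack arcs* $(v',w_e)$ of cost zero, each with initial flow $x^0(e)$. Let (P) be the problem on this network with $b=Ax^0$ and the row of $O$ deleted.

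This problem has $m=6K+8$, $n=(N+1)\nu$ and a bounded feasible set. Its feasible points, restricted to the core arcs, are exactly the flows (5.1) with $0\le x(e)\le(N+1)x^0(e)$. Every arc leads from a core node to some $w_e$, and the arcs entering $w_e$ have equal initial flows. Hence $s^0$ is in the range of $A^\top$. This says that $x^0$ maximizes $\sum_j\log x_j$ over the feasible set, so $x^0$ is the analytic centre.

By symmetry, at iteration $k$ each slack arc of $e$ carries

$$x^0(e)+\frac{x^0(e)-x^k(e)}{N}. \tag{5.2}$$

We extend each $V_j$ to the slack arcs by the same formula. This makes $V_j$ a boundary point of (P) with integer cost and with slack flows at least $1/2$.

## 6. Geometric Growth of the Timers

Apply (2.1) to the problem of Section 5. Put $k_1=0$, and let $k_{j+1}$ be the first $k>k_j$ with $x^k(e_j)\ge4U$, or $\infty$ if there is none. *Stage $j$* consists of the iterations $k_j\le k<k_{j+1}$. Its *indices* are these $k$ together with the closing index $k_{j+1}$. *Phase $i$* consists of stages $2i-1$ and $2i$. We consider only stages $j\le K$. Thus $e_{2K-1}$ and $e_{2K}$ are always waiting, one falling and one rising.

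We compare the timers with three scalar sequences, driven by the actual durations $\alpha_k$. Within a stage they obey

$$h_{k+1}=F(h_k,-\alpha_k),\qquad \ell_{k+1}=F(\ell_k,\alpha_k),\qquad y_{k+1}=F(y_k,-\alpha_k).$$

Initially $h=1$ and $\ell=y=1/3$. On entering an even stage, we keep $h$ and $\ell$ and reset $y=h/2$. On entering a new phase, we interchange $h$ and $\ell$ and then reset $y=\ell$. Values at the closing index of a stage are understood before these changes.

By (2.3), iteration $k$ decreases $h$ and $y$ by at most $\alpha_k$, and increases $\ell$ by at least $\alpha_k$. The *model* of a timer is $h_k$ for a falling arc, $\ell_k$ for a rising arc, and $R_jy_k$ for $e_j$. The resetting rules ensure that the model of an arc does not jump between stages.

Call iteration $k$ of stage $j$ *regular* if

- every arc of $T_j$ carries at least $U$;
- every core arc carries at most $20KU$;
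- $h_k,\ell_k\ge\mu$.

By (5.2), all slack flows are then at least $1/2$. In Lemmas 2–4 we fix a finite $k^*\le k_{K+1}$, **assume that all iterations before $k^*$ are regular**, and consider only indices up to $k^*$. Lemma 5 removes this assumption.

**Lemma 2.**

(a) For each core arc $e$, with $j$ denoting the stage of iteration $k$,
$$\sum_{k<k^*}\alpha_k|r^k(e)-\rho_j(e)|\le\delta .$$

(b) At every index $k$ of stage $j$, the timers of $e_j$ and of the waiting chain arcs are within $6\delta$ of their models. Those of the test arcs are within $6\delta+6\epsilon_0t_k$ of their models.

(c) For $k<k^*$, we have $\alpha_k\le\frac87\beta\min\{h_k,\ell_k\}$ and $\alpha_k\le\beta y_k+4\delta$.

(d) If $k\le k'$ are indices of one stage, then $t_{k'}-t_k\le\frac32y_k+12\delta$. At a closing index, $y\le7\delta$.

**Proof:** We may assume $k^*\ge1$. Core flows at index $k^*$ are at most $30KU$, so the cost has decreased by at most $90KU$. By Lemma 1(b), the total variation of each core flow up to $k^*$ is at most $90KU/\epsilon_0$.

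On any arc, $\alpha_k|r^k|$ equals the absolute change in flow divided by the square of the flow. For a tree arc $e'$, this is at most $|x^{k+1}(e')-x^k(e')|/U^2$. The same bound holds for a slack arc of any core arc $e'$, by (5.2) and $N\ge4U^2$.

The cycle $z(T_j,e)$ lifts to the full network by adding one slack arc for each of its core arcs. The signed sum of $r^k$ around the lifted cycle equals its cost $\rho_j(e)$. The sum in (a) is therefore at most $2\nu\cdot90KU/(\epsilon_0U^2)\le\delta$.

On the convex set $\{s>0,\ a\le\frac47s\}$ we have

$$|\partial_sF|=\Big|1-\frac{a^2}{(s-a)^2}\Big|\le1,\qquad |\partial_aF|=\frac{s^2}{(s-a)^2}\le6. \tag{6.1}$$

The actual pairs $(s^k(e),\alpha_kr^k(e))$ lie in this set because $\beta\le1/2$.

We prove (b) and (c) together by induction. The models are exact at $k=0$. Suppose (b) holds at $k<k^*$. Applying $\alpha_k|r^k(e)|\le\beta s^k(e)$ and (a) to $e_{2K-1}$, $e_{2K}$ and $e_j$ gives

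$$\alpha_k\le\beta\min\{h_k,\ell_k,y_k\}+4\delta .$$

Since $4\delta\le\beta\mu/7$, this proves (c). So the model pairs also lie in the set where (6.1) holds. Iteration $k$ therefore increases the discrepancy between a timer and its model by at most $6\alpha_k|r^k(e)-\rho_j(e)|$, plus $6\epsilon_0\alpha_k$ for a test arc. Summing these increments and using (a) gives (b) at $k+1$.

Finally, since $\frac23\le1/(1-u)\le2$ for $|u|\le\frac12$, (2.3) gives

$$s^{l+1}(e_j)-s^l(e_j)\le-\tfrac23R_j\alpha_l+2\alpha_l|r^l(e_j)+R_j|.$$

Summing over $k\le l<k'$ yields $\frac23R_j(t_{k'}-t_k)\le R_jy_k+8\delta$. At a closing index, $s(e_j)\le1/(4U)\le\delta$, so $y\le7\delta$ by (b). Q.E.D.

Since $F(s,a)\ge s+a$, part (a) also gives, for each core arc and $k\le k'\le k^*$,

$$s^{k'}(e)\ge s^k(e)+\sum_{k\le l<k'}\alpha_l\,\rho_{j(l)}(e)-\delta, \tag{6.2}$$

where $j(l)$ is the stage of iteration $l$.

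The next lemma shows that the waiting timers do not run out together with that of $e_j$.

**Lemma 3.** Suppose that a stage begins with values $y<h$. Then $h_k-y_k$ is positive and non-increasing during the stage, and

$$h_k\ge h\,(1-y/h)^{1+2\beta}-12\delta/\beta .$$

**Proof:** The first assertion follows from the identity

$$\frac{h_{k+1}-y_{k+1}}{h_k-y_k}=1-\frac{\alpha_k}{y_k+\alpha_k}\cdot\frac{\alpha_k}{h_k+\alpha_k}.$$

Let $\lambda=2\beta/(1+2\beta)$. As long as $\alpha_k\le2\beta y_k$, the right side is at least

$$1-\frac{\lambda\alpha_k}{h_k+\alpha_k}\ge\Big(1-\frac{\alpha_k}{h_k+\alpha_k}\Big)^\lambda=\Big(\frac{h_{k+1}}{h_k}\Big)^\lambda .$$

During this time $(h_k-y_k)/h_k^\lambda$ does not decrease. Hence $h_k^{1-\lambda}\ge(h-y)/h^\lambda$, that is, $h_k\ge h(1-y/h)^{1+2\beta}$.

At the first $k<k^*$ with $\alpha_k>2\beta y_k$, if there is one, Lemma 2(c) gives $y_k<4\delta/\beta$. By Lemma 2(d), the time remaining in the stage is at most $12\delta/\beta$. This bounds the further decrease of $h_k$. Q.E.D.

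Let $S_i=h+\ell$, where $h$ and $\ell$ are the initial values in phase $i$. Put $\gamma'=\gamma^{1+3\beta}$, and note that $\gamma'\ge\gamma^{5/2}\ge5000\mu$. Call phase $i$ *balanced* if

$$h-\ell\ge\gamma S_i\qquad\text{and}\qquad2\ell\ge\gamma'S_i .$$

For an index $k$ of stage $j$, let $\tau_k=t_k-t_{k_j}$ be the time elapsed in that stage.

**Lemma 4.** Every phase $i$ that has begun by index $k^*$ is balanced. With $S=S_i$, it has the following properties.

(a) At each of its indices, $h_k,\ell_k\ge100\mu S$, and all waiting timers are within $2\mu S$ of their models.

(b) Let $k$ be an index of one of its stages $j$, with $\tau_k\ge S/20$ and $y_k\ge S/20$. Then every core arc outside $T_j$ has timer at least $S/21$. If also $k<k^*$, then $\alpha_k\ge\sigma S/63$.

(c) If the phase is complete, then it lasts at least $(S-21\delta)/2$, one of its two stages begins with $y\ge S/5$, and

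$$(1+\kappa)S\le S_{i+1}\le(1+5\beta)S .$$

**Proof:** The first phase is balanced, with $S_1=4/3$. Suppose that phase $i$ is balanced and that the lemma holds for the earlier phases, so that $S\ge1$. We prove (a)–(c), and show that the next phase is balanced if phase $i$ is complete. Let $h,\ell$ be the initial values in phase $i$.

*Part (a).* By Lemma 3, $h_k\ge\gamma^{1+2\beta}S-12\delta/\beta$ in the first stage. The second stage begins with $y_k=h_k/2$. Applying Lemma 3 again shows that, throughout the phase,

$$2h_k\ge(4\gamma)^{-\beta}\gamma'S-36\delta/\beta\ge(1+5\beta)\gamma'S. \tag{6.3}$$

Here we used $(4\gamma)^{-\beta}\ge1+6\beta$ and $36\delta/\beta\le\beta\gamma'$. Also $\ell_k\ge\ell\ge\gamma'S/2$. This proves the lower bounds in (a).

By Lemma 2(d) and $\ell\le S/2$, the time elapsed in the phase is at most

$$\tfrac32\ell+\tfrac34h+24\delta\le\tfrac54S .$$

The same estimate holds for the earlier phases, so $t_k\le\frac54\sum_{l\le i}S_l\le2S/\kappa$. Thus $6\epsilon_0t_k\le\mu S$, and Lemma 2(b) completes the proof of (a).

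By (2.3) and Lemma 2(c), iteration $k$ increases $h_k+\ell_k$ by

$$\frac{\alpha_k^2}{h_k+\alpha_k}+\frac{\alpha_k^2}{\ell_k-\alpha_k}\le\Big(\frac87+\frac83\Big)\beta\alpha_k\le4\beta\alpha_k .$$

Consequently, throughout the phase,

$$h_k+\ell_k\le(1+5\beta)S\le\tfrac72S. \tag{6.4}$$

*Part (b).* We have $h_k>y_k\ge S/20$ and $\ell_k\ge\tau_k\ge S/20$. The bound $S/21$ for $e_j$ and the waiting arcs follows from Lemma 2(b) and part (a).

A tie with $\rho_j\ge1$ has timer at least $\tau_k-\delta$, by (6.2). A tie outside $T_j$ with $\rho_j=0$ had tree reduced cost $2$ throughout phase $i-1$. By (6.2) and part (c) for that phase, its timer is at least $S_{i-1}-22\delta\ge\frac27S-22\delta$. Both bounds exceed $S/21$.

Now suppose $k<k^*$. Since $y_k>7\delta$, $k$ is not the closing index, so it is a regular iteration of stage $j$. Let $\bar u$ be the largest $|u^k(e)|$ over core arcs outside $T_j$. Since $\|r^k\|_\infty\le3$, we have $\bar u\le63\alpha_k/S$.

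These arcs carry at most $\omega$ in total. By (5.1), every core flow therefore changes by at most $\omega\bar u$. Hence $|u^k(e)|\le\bar u$ on $T_j$ as well. The coordinates of $u^k$ on any one group of $N$ slack arcs have $L_q$-norm at most $2\omega\bar uN^{1/q-1}\le\bar u$. It follows that

$$\beta=\|u^k\|_q\le(2\nu)^{1/q}\bar u .$$

Thus $\bar u\ge\sigma$, and $\alpha_k\ge\sigma S/63$.

*Part (c).* Let $\Delta_1,\Delta_2$ be the durations of the two stages, and let $\hat h$ be the value of $h_k$ between them. By Lemma 2(d),

$$\ell-7\delta\le\Delta_1\le\tfrac32\ell+12\delta,\qquad \Delta_2\ge\tfrac12\hat h-7\delta. \tag{6.5}$$

Also $\hat h\ge h-\Delta_1$. These inequalities give

$$2(\Delta_1+\Delta_2)\ge S-21\delta,\qquad \hat h+\tfrac52\ell\ge S-12\delta .$$

By the latter, one of the two initial values of $y$, namely $\ell$ or $\hat h/2$, is at least $S/5$.

Consider the corresponding stage. In it $y_k\ge S/5-\tau_k$, and it lasts longer than $3S/20$. Take any iteration whose time interval $[\tau_k,\tau_{k+1}]$ meets $[S/10,3S/20]$. Either $\tau_k<S/20$, in which case $\alpha_k>S/20$, or part (b) applies. In both cases $\alpha_k\ge\sigma S/63$. The durations of these iterations sum to at least $S/20$. By (6.4),

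$$E:=\sum_{k\text{ in phase }i}\frac{\alpha_k^2}{\ell_k-\alpha_k}\ \ge\ \frac{\sigma S}{63}\cdot\frac S{20}\cdot\frac2{7S}=\frac{\sigma S}{4410}\ \ge\ \kappa S+21\delta .$$

Since $S_{i+1}\ge S+E$, this and (6.4) prove (c).

*Balance of the next phase.* Let $h^*,\ell^*$ be the closing values, before the interchange. By Lemmas 3 and 2(d), $h^*\le\hat h/2+7\delta$. By (2.3) and (6.5),

$$\ell^*=\ell+\Delta_1+\Delta_2+E\ge2\ell+\hat h/2+E-14\delta .$$

Therefore $\ell^*-h^*\ge(\gamma'+\kappa)S$. Now

$$\gamma'\ge\gamma-3\beta\gamma\ln(1/\gamma),\qquad \kappa=\beta\sqrt\gamma\ge\beta\gamma\,(5+3\ln(1/\gamma)),$$

the last inequality because $\gamma\le10^{-4}$. Hence $\ell^*-h^*\ge\gamma(1+5\beta)S\ge\gamma S_{i+1}$. By (6.3), also $2h^*\ge\gamma'S_{i+1}$. After the interchange, these are the two balance conditions. Q.E.D.

**Lemma 5.** All iterations of stages $1,\dots,K$ are regular, and each of these stages is finite.

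**Proof:** Let $k^*$ be an iteration of one of these stages, and suppose that all earlier iterations are regular. Lemma 4(a) gives $h_{k^*},\ell_{k^*}\ge\mu$. It also shows that every stage so far began with $y\ge50\mu$. Every completed stage thus lasted at least $50\mu-7\delta$.

Consider any index $k\le k^*$ of a stage $j$. The waiting arcs have timers at least $\mu$. So do the ties $f_l$ with $l\le j-2$, by (6.2), since their tree reduced cost was at least $1$ in stage $l+1$ and non-negative afterwards. Moreover,

$$s^k(e_j)\ge50\mu-\tau_k-6\delta,\qquad s^k(f_{j-1})\ge\tau_k-\delta\quad(j\ge2).$$

Hence every core arc outside $T_j$ carries at most $1/\mu$, with the possible exception of *one* of $e_j$ and $f_{j-1}$. By (5.1), the core part of $x^k$ is within $L_\infty$-distance $\omega$ of one of the two points

$$V_j+x^k(e_j)\,Q_j,\qquad V_j-x^k(f_{j-1})\,Q_{j-1}. \tag{6.6}$$

The first alternative holds if $j=1$, and also at a closing index.

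Now let $j$ be the stage of iteration $k^*$, and apply (6.6) with $k=k^*$. In the first alternative we have $x^{k^*}(e_j)<4U$. This holds by definition if $k^*>k_j$, and by the timer bound above if $k^*=k_j$.

In the second alternative, we also apply (6.6) at the closing index of stage $j-1$. Since the cost decreases and $C\le3$,

$$c^\top V_j+R_{j-1}x^{k^*}(f_{j-1})-3\omega\ \le\ c^\top x^{k^*}\le c^\top x^{k_j}\ \le\ c^\top V_j+4UR_{j-1}+3\omega .$$

Thus $x^{k^*}(f_{j-1})\le4U+6\omega$.

In both cases the core flows differ from $V_j$ by at most $4U+7\omega\le5U$. They are therefore at least $3U$ on $T_j$, and at most $8U(2K+1)+5U\le20KU$ everywhere. So $k^*$ is regular, and the first assertion follows by induction.

The feasible set and the vectors $r^k$ are bounded, so $\alpha_k$ is bounded away from zero. Lemma 2(d) then shows that each stage is finite. Q.E.D.

## 7. Sharpness of the Stepsize and Slackness Estimates

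We can now prove the main result.

**Theorem 3.** Fix $q\in(1,\infty]$. For every $\beta\in(0,1/2]$ and every even $K\ge4$, there is a network flow problem with $m=6K+8$ constraints and the following properties.

(a) Two arcs have cost $-1$ and all others have cost $0$. The feasible set is bounded, and both $b$ and the analytic centre $x^0$ are integer. The numbers $n$, $\|b\|_\infty$ and $\|x^0\|_\infty$ are bounded by a polynomial in $m$ and $1/\beta$ that depends only on $q$.

(b) If (2.1) is started at $x^0$, there are an iterate $x^k$ and a boundary point $\bar x$ of integer cost such that

$$c^\top\bar x-c^*\ge\tfrac12(c^\top x^0-c^*),\qquad \|x^k-\bar x\|_\infty\le\theta,\qquad c^\top x^k-c^\top x^{k+1}\le2\theta,$$

where

$$\theta=21m\exp\Big(-\frac{\beta\,m^{1-1/q}}{4\cdot10^5}\Big).$$

**Proof:** Take the problem of Section 5 with $\epsilon_1=0$. Part (a) holds by construction.

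Consider phase $K/2$. By Lemmas 4 and 5,

$$S=S_{K/2}\ge(1+\kappa)^{K/2-1}\ge\exp(\kappa K/5).$$

Since $\nu\le m\le8K$, we have $\kappa K/5\ge\beta m^{1-1/q}/(4\cdot10^5)$. Hence $21\nu/S\le\theta$.

One stage $j\in\{K-1,K\}$ of this phase begins with a value $y=Y\ge S/5$. Let $k$ be its first index with $s^k(e_j)\le R_jY/2$. This index exists, and it is not the initial one. A timer loses at most one third of its value in an iteration, so $s^k(e_j)>R_jY/3$. By Lemma 2(b),

$$y_k\ge Y/3-6\delta\ge S/20,\qquad \tau_k\ge Y-y_k\ge Y/2-6\delta\ge S/20 .$$

By Lemma 4(b), the core arcs outside $T_j$ carry at most $21\nu/S\le\theta$ in total. Take $\bar x=V_j$. Then (5.1) and (5.2) give $\|x^k-\bar x\|_\infty\le\theta$. By (5.1), iteration $k$ changes each core flow by at most $\beta\theta$. It therefore lowers the cost by at most $3\beta\theta\le2\theta$.

Finally, $j\le K$ implies

$$c^\top V_1-c^\top V_j\le12KU-16U,\qquad c^\top V_j-c^\top V_{2K+1}\ge12KU .$$

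The point $V_{2K+1}$ is feasible, and $|c^\top x^0-c^\top V_1|\le9\nu\le U$. Hence $c^\top x^0-c^\top\bar x\le c^\top\bar x-c^*$, which is the first inequality in (b). Q.E.D.

To compare this with Theorem 2, fix $q$ and let the ratio $\beta_m\in(0,1/2]$ depend on the number of constraints. Call the sequence $\{\beta_m\}$ *safe* if there is a polynomial $P$ such that

$$c^\top x^k-c^*\ge\tfrac12\quad\Longrightarrow\quad\min_jx_j^k\ge\frac1{P(n,\,C,\,\|b\|_\infty,\,\|s^0\|_1)}$$

for all network flow problems with integer data and all starting points satisfying Assumption A, and for all $k$.

**Corollary 2.** The sequence $\{\beta_m\}$ is safe if $\beta_m\le1/(6(m+1)^{1-1/q})$ for all $m$. It is not safe if $\beta_m\,m^{1-1/q}/\log m\to\infty$.

**Proof:** The first assertion follows from Theorem 2. In the second case $q>1$, and $1/\beta_m\le m$ for large $m$. On the problems of Theorem 3, all arguments of $P$ are then polynomially bounded in $m$. However, $\min_jx_j^k\le\theta$, and $\theta$ tends to zero faster than every power of $1/m$. The gap at $\bar x$ is a positive integer, so the gap at $x^k$ is at least $1-2\theta$. Q.E.D.

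For $q=\infty$, then, the factor $C$ in the ratio $1/(6mC)$ can be removed, whereas the factor $m$ cannot be improved by more than a logarithm without losing safety. The test arcs give the corresponding statement for complementary slackness.

**Theorem 4.** Let $q=\infty$. There is an absolute constant $a_0>0$ such that, for every $\beta\in(0,1/2]$ and every even $K\ge4$, some network flow problem with $m=6K+8$, rational costs and $M\le C\le3$ has the following properties. Theorem 3(b) holds from its analytic centre, and the point $\bar x$ does not satisfy $\epsilon$-CS with any dual vector if $\epsilon<a_0\beta$.

**Proof:** Take $\epsilon_1=\epsilon_0$. Section 6 and the proof of Theorem 3(b) cover this choice. For $q=\infty$ we have $\kappa=\beta/5000$ and $\mu=5000^{-6}$. Hence $\epsilon_0/2\ge a_0\beta$ for an absolute constant $a_0>0$.

Traverse the two test arcs forward, and one slack arc of each backward. This is a cycle of cost $-2\epsilon_0$. For any dual vector, the signed sum of the reduced costs around it is therefore $-2\epsilon_0$. Both slack arcs carry positive flow in $\bar x$, so $\epsilon$-CS forces this sum to be at least $-4\epsilon$. Thus $\epsilon\ge\epsilon_0/2$. Q.E.D.

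On the same problem, Theorem 1 applies with $\xi\ge1/2$ once $\theta\le1/4$. It shows that $\bar x$ satisfies $(6\beta+48\theta)$-CS with the averaged dual vector. For fixed $\beta$ and large $m$, the least possible violation at $\bar x$ is therefore of order exactly $\beta$.

## 8. Extensions

The slack arcs serve to place the analytic centre, and the test arcs serve only for Theorem 4. If both are omitted, the core network is acyclic and has $m=2K+3$ and $n=4K+3$. The arguments of Section 6 and of Theorem 3(b) apply with the references to these arcs deleted. The starting point is still a polynomially bounded positive integer vector, although it is no longer the centre. The point $\bar x$ is now a non-degenerate vertex. Thus, for $q=\infty$, the iterates on a sparse network come within $O(n)\exp(-\Omega(\beta n))$ of a non-optimal non-degenerate vertex.

Theorem 3 concerns intermediate iterates, and it does not assert that the limit is non-optimal. It shows that a stopping test based only on the improvement in cost can fail even with a superpolynomially small tolerance. It also shows that keeping these iterates positive in fixed-point arithmetic takes $\Omega(\beta m^{1-1/q})-O(\log m)$ binary places, although each input number has only $O(\log(m/\beta))$ bits. A test that verifies dual feasibility and a small duality gap is not deceived. Our constants are crude, and the results should be read asymptotically.

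Our lower bounds are proved for the norm-based rule (2.1) with $\beta\le1/2$. They do not cover the rule that moves a fixed fraction of the way to the boundary, since that rule does not limit the relative increase of a coordinate. The logarithmic factor in Corollary 2 remains open. It would also be interesting to know whether, for general linear programs, a fixed small ratio can bring the iterates doubly exponentially close, in terms of the input length, to a non-optimal vertex.
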